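# A Short Convergence Proof for an Extragradient Method With CQ Technique

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Liou and Zhu combined an Ishikawa step, an extragradient step and the CQ technique in a Hilbert space. They treated a Lipschitz pseudocontractive operator together with a pseudomonotone, jointly weakly continuous bifunction of Lipschitz type that is convex and subdifferentiable in its second argument. Assuming a common solution and suitable parameter bounds, they proved strong convergence to the common solution nearest to the initial point. We give a short, self-contained proof of this theorem under the same hypotheses. It obtains strong convergence first and the fixed point equation afterwards. It therefore needs no demiclosedness principle and no prior knowledge that the solution sets are closed and convex. It also uses no subdifferential calculus.

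*2020 Mathematics Subject Classification.* 47J25; 47H09; 65K10.

*Keywords.* Equilibrium problem, Pseudocontractive operator, Extragradient method, CQ technique, Minty inequality.

## 1. Introduction

Throughout, $C$ denotes a nonempty closed convex set in a real Hilbert space $H$. Given $f:C\times C\to\mathbb R$, the equilibrium problem [6] asks for $p\in C$ with

$$f(p,w)\ge 0,\quad \forall w\in C. \tag{1}$$

We write $EP(f,C)$ for the set of such points and $Fix(T)$ for the fixed point set of an operator $T:C\to C$. The goal is to approximate a point of

$$S:=Fix(T)\cap EP(f,C).$$

For pseudomonotone $f$, Tran, Muu and Nguyen [17] approached (1) by the extragradient step, which passes from $z$ to $u$ through

$$\begin{cases} y=\arg\min_{w\in C}\{f(z,w)+\frac1{2\tau}\|w-z\|^2\},\\[2pt] u=\arg\min_{w\in C}\{f(y,w)+\frac1{2\tau}\|w-z\|^2\}.\end{cases}$$

For Lipschitz pseudocontractive $T$, Ishikawa [10] introduced the step

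$$x\mapsto(1-\alpha)x+\alpha T[(1-\beta)x+\beta Tx].$$

The CQ technique makes such methods strongly convergent by projecting the initial point onto $C$ cut by two half-spaces. It originates with Haugazeau [9] and was developed in [4, 13, 14]. It was joined to the extragradient step in [18] and to Ishikawa's step in [20]. Yao, Liou and Zhu [19] put all three together. Their algorithm, assumptions and convergence theorem are restated in Section 3.

The proof in [19] follows the customary plan, as does the related proof of Dinh and Kim [8, Theorem 1]. Once the one-step estimates have shown that the residuals vanish, this plan needs three further results:

- $S$ is closed and convex;
- $I-T$ is demiclosed at zero, so that every weak cluster point is a fixed point (see [21] for pseudocontractions);
- a weak-to-strong lemma, which identifies all weak cluster points with $P_S[x_0]$ and then deduces convergence in norm.

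The shortest route we know in the literature goes through an abstract Haugazeau principle ([4], [1, Proposition 2.1]; see [11] for a recent stochastic version). Such a principle supplies the third result, but takes as hypotheses that the target set is closed and convex and contains all weak cluster points.

The purpose of this paper is to prove the theorem of [19] without these three results. We observe that the one-step estimate holds on a set $M\supset S$ in which the equation $Tp=p$ is replaced by Minty's inequality. Hence no point of $M$ is ever cut off. Minty's inequality passes directly to weak limits, so we can pick one weak cluster point $q$ and place it in $M$. Since $q$ survives every cut, a single line shows that the whole sequence converges to $q$ in norm. The equation $Tq=q$ then follows from continuity.

Several ingredients are borrowed. The two one-step estimates are essentially those of [10] and of [2, 17]; we prove both in full. The basic properties of the CQ iterates are standard [4, 13, 14]. The passage to the weak limit is the easy half of Minty's argument [12], and our arrangement makes the other half unnecessary. Cuts that retain Minty solutions appear in shrinking projection methods for nonmonotone equilibrium problems [15]. Demiclosedness was avoided in [3, 16] for algorithms that keep all previous cuts, where nestedness makes the iterates a Cauchy sequence. The cuts of [19] need not be nested. Our contribution is to use the set $M$ to reach the same economy without changing the algorithm.

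## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. When a set $D$ has exactly one point nearest to $x$, that point is written $P_D[x]$.

An operator $T:C\to C$ is *$L$-Lipschitz* if $\|Tx-Tw\|\le L\|x-w\|$ on $C$. Put $A:=I-T$. Then $T$ is *pseudocontractive* if $\|Tx-Tw\|^2\le\|x-w\|^2+\|Ax-Aw\|^2$ on $C$. Expanding $Tx-Tw=(x-w)-(Ax-Aw)$ turns this into

$$\langle Ax-Aw,x-w\rangle\ge0,\quad\forall x,w\in C. \tag{2}$$

We take only the following textbook facts for granted [5].

- If $D\subset H$ is nonempty, closed and convex, $z\in H$, and $h:D\to\mathbb R$ is convex and lower semicontinuous, then $h+\|\cdot-z\|^2$ has a unique minimizer over $D$. For $h=0$ it is $P_D[z]$.
- A bounded sequence in $C$ has a subsequence converging weakly to a point of $C$, and the norm is weakly lower semicontinuous.

Our only lemma is the well-known three-point inequality (compare [7]). It serves for both minimizations and for the projection.

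**Lemma 2.1.** *Let $D\subset H$ and $h:D\to\mathbb R$ be convex, and let $y$ minimize $h+\|\cdot-z\|^2$ over $D$. Then*

$$h(y)+\|y-z\|^2+\|w-y\|^2\le h(w)+\|w-z\|^2,\quad\forall w\in D.$$

*Proof.* Put $\varphi=h+\|\cdot-z\|^2$. For $0<t<1$,

$$\varphi(y)\le\varphi((1-t)y+tw)\le(1-t)\varphi(y)+t\varphi(w)-t(1-t)\|w-y\|^2.$$

Subtract $(1-t)\varphi(y)$, divide by $t$ and let $t\to0$. □

## 3. Main results

The setting is that of [19]. The operator $T:C\to C$ is pseudocontractive and $L$-Lipschitz with $L>0$. The bifunction $f:C\times C\to\mathbb R$ has the following properties, in which all points range over $C$:

(A1): $f(x,x)=0$;

(A2): $f(x,y)\ge0$ implies $f(y,x)\le0$;

(A3): $x_n\rightharpoonup x$ and $y_n\rightharpoonup y$ imply $f(x_n,y_n)\to f(x,y)$;

(A4): each $f(x,\cdot)$ is convex and subdifferentiable;

(A5): $f(x,y)+f(y,z)\ge f(x,z)-\mu_1\|x-y\|^2-\mu_2\|y-z\|^2$, with constants $\mu_1,\mu_2>0$.

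For every $n\ge0$, the parameters obey:

(C1): $0<\underline\tau\le\tau_n\le\overline\tau<\min\{\frac1{2\mu_1},\frac1{2\mu_2}\}$;

(C2): $0<\underline\alpha<\alpha_n<\overline\alpha<\beta_n<\overline\beta<\frac1{\sqrt{1+L^2}+1}$.

**Algorithm 3.1** ([19]). Choose $x_0\in C$ and repeat the following for $n=0,1,\dots$

*Step 1.* Put $v_n=(1-\beta_n)x_n+\beta_nTx_n$ and $z_n=(1-\alpha_n)x_n+\alpha_nTv_n$.

*Step 2.* Put

$$y_n=\arg\min_{w\in C}\{2\tau_nf(z_n,w)+\|w-z_n\|^2\},\qquad u_n=\arg\min_{w\in C}\{2\tau_nf(y_n,w)+\|w-z_n\|^2\}.$$

*Step 3.* Form the closed convex sets

$$C_n=\{w\in C:\|u_n-w\|\le\|x_n-w\|\},\qquad Q_n=\{w\in C:\langle x_n-w,x_0-x_n\rangle\ge0\}.$$

*Step 4.* Put $x_{n+1}=P_{C_n\cap Q_n}[x_0]$.

The minimizers in Step 2 exist, since each $f(x,\cdot)$ is convex and continuous by (A4) and (A3).

**Theorem 3.2** ([19, Theorem 3.2]). *Under the assumptions above, let $S=Fix(T)\cap EP(f,C)$ be nonempty. Then Algorithm 3.1 is well defined, $S$ has a unique point $P_S[x_0]$ nearest to $x_0$, and $x_n\to P_S[x_0]$.*

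*Proof.* Define

$$M:=\{p\in EP(f,C):\ \langle Aw,w-p\rangle\ge0,\ \forall w\in C\}.$$

Since $A$ vanishes on $S$, (2) gives $S\subset M$.

**(a) One iteration.** Let $p\in M$, suppose $x_n\in C$ is defined, and drop the index $n$. Put $a=Ax$ and $b=x-Tv$. Then

$$v=x-\beta a,\qquad z=x-\alpha b,\qquad b=\beta a+Av,\qquad \|b-a\|=\|Tx-Tv\|\le L\beta\|a\|.$$

The inequality defining $M$, used at $w=x$ and at $w=v$, gives

$$\langle b,x-p\rangle=\beta\langle Ax,x-p\rangle+\langle Av,v-p\rangle+\beta\langle Av,a\rangle\ge\beta\langle b-\beta a,a\rangle.$$

As $\alpha\le\beta$, it follows that

$$\begin{aligned}\|z-p\|^2-\|x-p\|^2&=\alpha^2\|b\|^2-2\alpha\langle b,x-p\rangle\\ &\le\alpha\beta\big(\|b-a\|^2-(1-2\beta)\|a\|^2\big)\\ &\le-\alpha\beta(1-2\beta-L^2\beta^2)\|Ax\|^2.\end{aligned} \tag{3}$$

Next, for any $w\in C$, Lemma 2.1 applied to the two minimizations gives

$$\begin{aligned}2\tau f(z,y)+\|y-z\|^2+\|u-y\|^2&\le2\tau f(z,u)+\|u-z\|^2,\\ 2\tau f(y,u)+\|u-z\|^2+\|w-u\|^2&\le2\tau f(y,w)+\|w-z\|^2.\end{aligned}$$

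Adding these and using (A5) for the triple $(z,y,u)$, we get

$$\|u-w\|^2+(1-2\tau\mu_1)\|z-y\|^2+(1-2\tau\mu_2)\|y-u\|^2\le\|z-w\|^2+2\tau f(y,w). \tag{4}$$

Take $w=p$, for which $f(y,p)\le0$ by (A2), and add (3). The result is

$$\delta\big(\|Ax_n\|^2+\|z_n-y_n\|^2+\|y_n-u_n\|^2\big)\le\|x_n-p\|^2-\|u_n-p\|^2, \tag{5}$$

where

$$\delta=\min\{\underline\alpha^2(1-2\overline\beta-L^2\overline\beta^2),\ 1-2\overline\tau\mu_1,\ 1-2\overline\tau\mu_2\}.$$

We have $\delta>0$ by (C1) and (C2), because $1/(\sqrt{1+L^2}+1)$ is the positive root of $1-2t-L^2t^2$. In particular, (5) shows that $M\subset C_n$.

**(b) No point of $M$ is cut off.** Put $d_n=\|x_n-x_0\|$. Expanding $\|w-x_0\|^2$ about $x_n$ shows that

$$Q_n=\{w\in C:\ \|w-x_n\|^2+d_n^2\le\|w-x_0\|^2\}. \tag{6}$$

We have $M\subset C=Q_0$. If $M\subset Q_n$, then $\emptyset\ne M\subset C_n\cap Q_n$ by (a), so $x_{n+1}$ exists. Lemma 2.1 with $h=0$, together with (6), gives $C_n\cap Q_n\subset Q_{n+1}$. By induction, the algorithm is well defined and $M\subset Q_n$ for all $n$.

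**(c) The residuals vanish.** Fix $p\in S$. Using (6) with $w=p$ and with $w=x_{n+1}$ gives

$$d_n\le\|p-x_0\|,\qquad\|x_{n+1}-x_n\|^2\le d_{n+1}^2-d_n^2.$$

So $\{x_n\}$ is bounded, $d_n$ increases to a finite limit $d$, and $x_{n+1}-x_n\to0$. Since $x_{n+1}\in C_n$, we have $\|u_n-x_n\|\le2\|x_{n+1}-x_n\|\to0$. The right side of (5) therefore tends to zero, and so

$$Ax_n\to0,\qquad u_n-x_n\to0,\qquad y_n-x_n\to0,\qquad z_n-x_n\to0. \tag{7}$$

**(d) A weak cluster point lies in $M$.** Choose a subsequence $x_{n_i}\rightharpoonup q\in C$. Then also $y_{n_i}\rightharpoonup q$, and $\|q-x_0\|\le d$. For each $w\in C$, (4) and (2) give

$$2\tau_nf(y_n,w)\ge\|u_n-w\|^2-\|z_n-w\|^2,\qquad\langle Aw,w-x_n\rangle\ge\langle Ax_n,w-x_n\rangle.$$

Both right sides tend to zero by (7) and boundedness. Passing to the limit along $n_i$, with (A3) and $\tau_n\ge\underline\tau$, we obtain $f(q,w)\ge0$ and $\langle Aw,w-q\rangle\ge0$. Thus $q\in M$.

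**(e) Conclusion.** By (b), $q$ lies in every $Q_n$. Hence (6) gives, for the whole sequence,

$$\|q-x_n\|^2\le d^2-d_n^2\to0.$$

Since $A$ is continuous, $Aq=\lim Ax_n=0$, so $q\in S$. Finally, each $p\in S$ lies in every $Q_n$, and letting $n\to\infty$ in (6) yields

$$\|p-q\|^2+\|q-x_0\|^2\le\|p-x_0\|^2.$$

So $q$ is the unique point of $S$ nearest to $x_0$. □

The choices $T=I$ and $f=0$ recover the two special cases recorded in [19].

**Corollary 3.3.** *Assume (A1)–(A5), (C1) and $EP(f,C)\ne\emptyset$. If Step 1 of Algorithm 3.1 is replaced by $z_n=x_n$, then $x_n\to P_{EP(f,C)}[x_0]$.*

**Corollary 3.4.** *Let $T:C\to C$ be $L$-Lipschitz and pseudocontractive with $Fix(T)\ne\emptyset$, and assume (C2). If Step 2 of Algorithm 3.1 is replaced by $u_n=z_n$, then $x_n\to P_{Fix(T)}[x_0]$.*

**Remark 3.5.** That $S$ is closed and convex now comes as a consequence. Start the algorithm at any $x_0$ in the closed convex hull of $S$. By (b), this hull lies in every $Q_n$, so (6) with $w=x_0$ gives $x_n=x_0$ for all $n$. Theorem 3.2 then shows that $x_0\in S$.

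**Remark 3.6.** The proof uses less than was assumed. In place of (A3) and (A4), it suffices that each $f(x,\cdot)$ be convex and lower semicontinuous and that each $f(\cdot,w)$ be sequentially weakly upper semicontinuous. In place of (C2), it suffices that $0<\underline\alpha\le\alpha_n\le\beta_n\le\overline\beta<1/(\sqrt{1+L^2}+1)$, which allows $\alpha_n=\beta_n$.
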